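# A Lower Bound on the Number of Rounds of Parallel Interior-Point Methods for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short-step primal-dual methods halve the duality gap of a linear program with $n$ nonnegative variables by solving $O(\sqrt n)$ Newton systems in succession. We ask how much is saved by solving many systems at once. We consider deterministic algorithms that start on the central path and learn about the constraints only from solutions of Newton systems. In each round, such an algorithm may solve $B$ systems, each with its own positive diagonal scaling and right-hand side. For large $n$ and $B\le n^{1/64}$, we show that halving the gap takes $\Omega(\sqrt n/\log 2B)$ rounds in the worst case. In this model, polynomially many simultaneous solves therefore save at most a logarithmic factor.

If the systems of each round share one scaling, we also prove a bound of $\Omega(\min\{n^{1/2}B^{-1/4},n/B\})$ for all $B\le n$. Thus Todd's $\Omega(n^{1/3})$ bound, obtained for one pair of affine-scaling directions per iteration, survives $n^{2/3}$ simultaneous pairs with a common scaling. The exponent $2/3$ cannot be increased.

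**Key words:** linear programming, interior-point algorithms, parallel complexity, lower bounds.

## 1 Introduction

Most of the work in an interior-point method goes into linear systems, each determined by the solutions of earlier ones. From a central starting point, the methods of Kojima, Mizuno and Yoshise [7] and Monteiro and Adler [9] reduce the duality gap by a constant factor with $O(\sqrt n)$ such systems. One would like to shorten this chain by doing more work at each link. An algorithm could try many scalings and targets simultaneously, and then take the best combination of all the directions found.

Todd [14] proved that the primal-dual affine-scaling method can need $\Omega(n^{1/3})$ iterations for a constant reduction, and Todd and Ye [15] extended the bound to other long-step methods. Todd's argument is a game in the style of Nemirovsky and Yudin [12]. An adversary supplies the search directions and only afterwards produces a linear program consistent with them.

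Other lower bounds use the shape of the central path. Sonnevend, Stoer and Zhao [13] obtained the exponent $1/3$ from its curvature. Deza, Nematollahi and Terlaky [5] bent the path with redundant constraints. With such examples, Mut and Terlaky [10] showed that a predictor-corrector method can need $n^{1/2-\epsilon}$ iterations for a constant reduction. Allamigeon et al. [1] proved exponential bounds for very large reductions. These results concern trajectories confined to a neighbourhood of the path, and do not limit algorithms that combine directions freely.

Lower bounds on parallel rounds are known for convex minimisation with a local oracle; see Nemirovski [11] and Bubeck et al. [3]. There are also bounds on matrix-vector products for linear programs, such as those of Diakonikolas and Kornowski [6]. Neither model allows a Newton system to be solved in one step. We know of no published lower bound for arbitrary simultaneous Newton systems.

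Here we play Todd's game against any deterministic algorithm that submits $B$ Newton systems per round and has no other access to the constraints. For large $n$ and $B\le n^{1/64}$, we prove that $\Omega(\sqrt n/\log 2B)$ rounds can be needed to halve the gap. This cannot follow from counting systems: $O(\sqrt n)$ consecutive systems suffice, so such a count gives at most order $\sqrt n/B$ rounds.

The proof has two main ingredients. The first is a symmetry. Diagonal scalings commute with changes of sign of coordinates, so the adversary can work out all the answers of a round and choose certain signs afterwards. A binary tree turns this freedom into about $B^2$ alternative continuations, at a cost proportional to $\log 2B$. The second ingredient deals with the linear conditions that past answers impose on the adversary. We arrange for almost all of them to be met cheaply by adjusting a small set of buffer coordinates.

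Section 2 defines the algorithms. Section 3 shows how to answer one round, and Section 4 shows that this can be repeated. The main theorem follows in Section 5. Section 6 treats much larger rounds with a common scaling.

These are asymptotic results about the information in Newton systems. They do not apply to randomised algorithms or to algorithms that inspect the constraint matrix.

## 2 Parallel Interior-Point Algorithms

Let $e$ be the vector of ones, let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $L$ be its null space. As in [14], we assume throughout that $n/50\le m\le 49n/50$. We consider the problem

$$(P)\qquad \min\{e^\top x:\ x\in e+L,\ x\ge0\}$$

and its dual, written in terms of the slack vector,

$$(D)\qquad \max\{n-e^\top s:\ s\in e+L^\perp,\ s\ge0\}.$$

A feasible pair has duality gap $x^\top s=e^\top x+e^\top s-n$. The pair $x=s=e$ is on the central path and has gap $n$.

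A *query* is a pair $(H,w)$, where $H$ is a positive diagonal matrix and $w\in\mathbb R^n$. Its *answer* is the unique solution of

$$H\xi+\sigma=w,\qquad \xi\in L,\quad \sigma\in L^\perp. \tag{2.1}$$

The usual primal-dual direction at $(x,s)$ has $H=X^{-1}S$ and $w=\gamma\mu X^{-1}e-s$, where $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, $\mu=x^\top s/n$, and $\gamma$ is the centering parameter. Primal, dual and weighted barrier directions are also given by queries.

An *algorithm of width $B$* knows $m$ and $n$. In each *round* it submits $B$ queries and then receives their answers. Its queries and its output are arbitrary deterministic functions of the answers from earlier rounds. A corrector that depends on a predictor belongs to a later round than that predictor.

We call the algorithm *undecided after $K$ rounds* if two instances give it the same answers for $K$ rounds, although one has optimal value at most $n/8$ and the other at least $7n/8$. A pair feasible for both instances has $n-e^\top s\le n/8$ and $e^\top x\ge7n/8$. Hence, on at least one of them, the output is infeasible or has gap at least $3n/4$.

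The following is a form of Todd's consistency argument [14, Theorem 2.1]. From now on, $\theta:=1/8$.

**Proposition 2.1** *Suppose the queries of $K$ rounds receive replies $(\xi,\sigma)\in U\times V$ with $H\xi+\sigma=w$, where $U$ and $V$ are orthogonal subspaces of dimension less than $n/50$. Suppose also that there are $x,s\ge0$ with*

$$x-e\perp V,\qquad s-e\perp U,\qquad e^\top x=e^\top s=\theta n. \tag{2.2}$$

*Then the algorithm is undecided after $K$ rounds.*

**Proof.** Every subspace $L$ with $U\subseteq L\subseteq V^\perp$ produces these replies. Among such subspaces of dimension $n-m$, one contains $x-e$ and another is orthogonal to $s-e$. In the first instance $x$ is primal feasible with value $\theta n$. In the second, $s$ is dual feasible with value $(1-\theta)n$. □

The adversary will maintain (2.2). We write

$$p:=x-e,\qquad q:=s-e,\qquad g:=p^\top q.$$

We regard $\mathbb R^I$ as the space of vectors supported on the index set $I$. Orthogonality statements about a matrix refer to its columns. Unmarked norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

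## 3 Answering One Round

Besides $p$ and $q$, the adversary keeps matrices $P\perp V$ and $Q\perp U$, whose columns are directions in which it may later move. We first bound the effect of one query on these directions.

**Lemma 3.1** *In a Euclidean space $E$, suppose $U\perp V$, $P\perp V$, $Q\perp U$ and $\|Q^\top P\|\le1$. For any symmetric positive definite $H$ on $E$, any $w\in E$ and any $\kappa>0$, there are $\xi\perp V$ and $\sigma\perp U$ in $E$ with $H\xi+\sigma=w$ and*

$$4\xi^\top\sigma\ \ge\ \kappa\|Q^\top\xi\|^2+\kappa^{-1}\|P^\top\sigma\|^2. \tag{3.1}$$

**Proof.** Multiplying $U,P,\xi$ by $H^{1/2}$ and $V,Q,\sigma,w$ by $H^{-1/2}$ reduces the claim to $H=I$. Rescaling $P$ and $Q$ reciprocally gives $\kappa=1$. The components of $w$ in $U$ and $V$ can be assigned to $\xi$ and $\sigma$ respectively without affecting (3.1). Projecting $P$ and $Q$ onto $(U+V)^\perp$ does not change $Q^\top P$. So we may assume $U=V=\{0\}$.

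For $0\le t\le1$, consider the quadratic form

$$4\xi^\top\sigma-t\|Q^\top\xi\|^2-t\|P^\top\sigma\|^2.$$

A vector in the kernel of its matrix satisfies $2\sigma=tQQ^\top\xi$ and $2\xi=tPP^\top\sigma$. Then $\|P^\top\sigma\|\le\frac12\|Q^\top\xi\|\le\frac14\|P^\top\sigma\|$, which forces $\xi=\sigma=0$. The signature is therefore the same at $t=1$ as at $t=0$.

Consequently the form for $t=1$ is positive definite on a subspace of dimension $\dim E$. The form is negative definite where $\xi+\sigma=0$, so $(\xi,\sigma)\mapsto\xi+\sigma$ maps that subspace bijectively onto $E$. Take the preimage of $w$. □

This pair is not yet a valid answer, since $\xi^\top\sigma$ may be positive. Following Todd, we shall cancel the excess in unused directions. Put

$$r:=\lceil\log_2(4B^2)\rceil,\qquad N:=2^{r+1}-2+4B\le20B^2,\qquad H_0:=I.$$

**Theorem 3.1** *Let $(H_j,w_j)$, $1\le j\le B$, be queries. Suppose that $U\perp V$, that $p,P\perp V$ and $q,Q\perp U$, and that*

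$$g=p^\top q>0,\qquad P^\top q=0,\qquad Q^\top p=0,\qquad \|Q^\top P\|\le1.$$

*Let $\Phi$ have $N$ unit columns $\phi_i$, $i\in C$, with disjoint supports, such that*

$$H_j\Phi\perp U,p,P\quad(0\le j\le B),\qquad \Phi\perp V,q,Q,w_1,\dots,w_B. \tag{3.2}$$

*Then there are pairs with $H_j\xi_j+\sigma_j=w_j$ for which*

$$U^+:=U+\operatorname{span}\{\xi_j\}\quad\text{and}\quad V^+:=V+\operatorname{span}\{\sigma_j\}$$

*are orthogonal, and*

$$p+\Phi u_P,\ \ P+\Phi M_P\ \perp V^+,\qquad q+\Phi u_D,\ \ Q+\Phi M_D\ \perp U^+. \tag{3.3}$$

*Here $C_P,C_D$ are disjoint subsets of $C$, and for $*\in\{P,D\}$:*

*(i) $u_*\in\mathbb R^{C_*}$ has entries at least $\sqrt g/B$ on $C_*$, and $\|u_*\|_1\le(r+11)\sqrt g$;*

*(ii) the columns of $M_*$ lie in $\mathbb R^{C_*}$, and $\|M_*\|_F\le4\sqrt B$.*

**Proof.** *Reduction to common eigenvectors.* Let $E_0$ consist of the vectors orthogonal to every $H_j\Phi$, $0\le j\le B$. Let $\Pi$ be the orthogonal projection onto $E:=E_0\oplus\operatorname{range}\Phi$. By (3.2), $E_0$ contains $U,p,P$ and the projections of $V,q,Q,w_j$. Since the supports are disjoint, each $\phi_i$ is an eigenvector of each positive definite operator $\Pi H_j|_E$.

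It suffices to work in $E$ with these operators and projections. Indeed, having found $\xi_j\in E$, we return $\sigma_j=w_j-H_j\xi_j$. Every required orthogonality involves a vector of $E$, and so depends only on the projection of the other vector. We now omit $\Pi$ from the notation.

*A family of alternatives.* Label $2^{r+1}-2$ columns of $\Phi$ by the binary strings of lengths $1,\dots,r$. For $t\in\{0,1\}^r$, set

$$p^t:=p+\sqrt g\sum_{l=1}^r\phi_{t_1\dots t_l},\qquad q^t:=q-\sqrt g\sum_{l=1}^r\phi_{t_1\dots t_{l-1}(1-t_l)}.$$

The sums in $p^t$ and $q^{t'}$ have no common term if $t=t'$. Otherwise they have exactly one, at the first position where the strings differ. (Their labels form a set-pair system of the kind studied by Bollobás [2].) Thus $(p^t)^\top q^{t'}$ equals $g$ if $t=t'$ and $0$ otherwise.

Append all the $p^t/\sqrt g$ to $P$ and all the $q^t/\sqrt g$ to $Q$, obtaining $P_0$ and $Q_0$. With $U_0:=U$ and $V_0:=V$, the following holds for $j=0$:

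$$U_j\perp V_j,\qquad P_j\perp V_j,\qquad Q_j\perp U_j,\qquad \|Q_j^\top P_j\|\le1. \tag{3.4}$$

*Provisional answers.* We process the queries in order, preserving (3.4). For query $j$, take four unused columns $\psi_1,\dots,\psi_4$ of $\Phi$. Order them so that their eigenvalues for $H_j$ satisfy $h_1\ge h_2\ge h_3\ge h_4$.

Apply Lemma 3.1 to the current subspaces and matrices, with $\kappa=h_2$, in the invariant subspace spanned by $E_0$ and the previously used columns. Call the result $(\bar\xi,\bar\sigma)$, and let $\delta:=\bar\xi^\top\bar\sigma\ge0$. Choose $\alpha,\beta\ge0$ with

$$\alpha^2(1/h_1+1/h_2)=\beta^2(h_3+h_4)=\delta/2,$$

and put

$$\zeta:=\alpha(\psi_1/h_1-\psi_2/h_2)+\beta(\psi_3-\psi_4),\qquad \xi_j:=\bar\xi+\zeta,\qquad \sigma_j:=\bar\sigma-H_j\zeta.$$

Then $H_j\xi_j+\sigma_j=w_j$ and $\xi_j^\top\sigma_j=\delta-\zeta^\top H_j\zeta=0$.

We have $\alpha^2\ge\kappa\delta/4$ and $\beta^2\ge\delta/(4\kappa)$. By (3.1) we can therefore write

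$$P_{j-1}^\top\bar\sigma=\alpha a_j,\qquad Q_{j-1}^\top\bar\xi=\beta b_j,\qquad \|a_j\|,\|b_j\|\le4.$$

Define

$$\begin{aligned}
P_j&:=P_{j-1}+\psi_1a_j^\top,& U_j&:=U_{j-1}+\operatorname{span}\{\xi_j,\psi_1+\psi_2\},\\
Q_j&:=Q_{j-1}+\psi_4b_j^\top,& V_j&:=V_{j-1}+\operatorname{span}\{\sigma_j,\psi_3+\psi_4\}.
\end{aligned}$$

The identities $-\sigma_j^\top\psi_1=\sigma_j^\top\psi_2=\alpha$ and $\xi_j^\top\psi_3=-\xi_j^\top\psi_4=\beta$ give the orthogonality relations in (3.4). The product $Q_j^\top P_j$ is unchanged.

*Choosing an alternative.* Write $a_j(t),b_j(t)$ for the entries belonging to the appended columns labelled $t$. By averaging, some $t$ has

$$\sum_j\big(a_j(t)^2+b_j(t)^2\big)\le32B/2^r\le8/B.$$

For this $t$, both $\sum_j|a_j(t)|$ and $\sum_j|b_j(t)|$ are less than $3$.

Take $\sqrt g$ times column $t$ of $P_B$. For each $j$, add $\sqrt g(|a_j(t)|+1/B)$ times the vector $\psi_1+\psi_2$ of query $j$. The result is orthogonal to $V_B$ and has the form $p+\Phi u_P$. Let $C_P$ consist of the $r$ labels in $p^t$ and the labels of all the $\psi_1,\psi_2$. Then (i) holds for $u_P$.

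Treat column $t$ of $Q_B$ likewise, using $b_j(t)$ and $\psi_3+\psi_4$, and define $C_D$ correspondingly. The sets $C_P$ and $C_D$ are disjoint. The columns of $P_B,Q_B$ descended from $P,Q$ give $M_P,M_D$ satisfying (ii).

The one remaining defect is that the $r$ tree coefficients of $q^t$ are $-\sqrt g$. Consider the orthogonal map of $E$ that negates those $r$ columns of $\Phi$ and fixes their orthogonal complement. It commutes with every $H_j$, and it fixes $E_0$ and all other columns of $\Phi$. Applying it to the whole construction therefore gives answers to the same queries, preserves orthogonality, and corrects these signs. □

The last step is where simultaneity matters. It changes the answers, so it would fail if later queries of the round depended on them.

## 4 The Inductive Step

If the $\phi_i$ were coordinate vectors, Theorem 3.1 would add nonnegative vectors of mass $O(r\sqrt n)$ to $x$ and $s$. We could then hope to afford order $\sqrt n/r$ rounds. But (3.2) imposes more than $\sqrt n$ linear conditions on the $\phi_i$, so they can only be close to coordinate vectors. This section removes the error.

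Throughout the section, $B\le n^{1/64}$ and $n$ is sufficiently large. Implied constants are absolute.

### 4.1 Vectors close to coordinate vectors

We use a result of Cohen et al. [4, Theorem 2], in which $\circ$ denotes the componentwise product.

> Let $Z\subseteq\mathbb R^I$ be a subspace of dimension at most $\nu$, and let $\ell>0$. There is $\omega\in[0,1]^I$, with at most $\nu/\ell$ entries different from $1$, such that the orthogonal projection onto $\omega\circ Z$ has all diagonal entries at most $\ell$.

**Lemma 4.1** *With these weights, let $S\subseteq I$ satisfy $|S|\ell\le1/2$. There is a linear map $\rho:\mathbb R^S\to\mathbb R^{I\setminus S}$ such that*

$$\omega\circ(a+\rho(a))\perp Z,\qquad \|\rho(a)\|_\infty\le2\ell\|a\|_1,\qquad \|\rho(a)\|\le2\sqrt\ell\,\|a\|_1.$$

**Proof.** Let $\Pi$ be the projection onto $\omega\circ Z$. Its entries have modulus at most $\ell$, and its columns have norm at most $\sqrt\ell$. Hence $b:=(I-\Pi_{SS})^{-1}a\in\mathbb R^S$ satisfies $\|b\|_1\le2\|a\|_1$. The vector $b-\Pi b$ is orthogonal to $\omega\circ Z$ and agrees with $a$ on $S$. Let $\rho(a)$ be its part outside $S$. □

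For a matrix $\Phi$, let $Y_P$ be the space of vectors orthogonal to all of $H_0\Phi,\dots,H_B\Phi$. Let $Y_D$ be the space of vectors orthogonal to $\Phi$.

**Lemma 4.2** *Let $|G|\ge n/2$, and let $Z\subseteq\mathbb R^G$ have dimension at most $150B^3\sqrt n$. There are disjoint sets $C,T_P,T_D\subseteq G$ of total size at most $140B^3$, with $|C|=N$, and a matrix $\Phi\perp Z$ with disjointly supported unit columns $\phi_i\in\mathbb R^G$, $i\in C$, such that:*

*(i) $\Phi=\Delta+R$, where $\Delta$ is diagonal on $\mathbb R^C$ with entries in $[1/2,1]$, the rows of $R$ indexed by $C$ vanish, and $\|R\|=O(B^{5/2}n^{-1/4})$;*

*(ii) for $*\in\{P,D\}$, the indicator vector of $T_*$ lies in $Y_*$;*

*(iii) for $*\in\{P,D\}$, there is a linear map $\Gamma_*$ into $\mathbb R^{T_*}$, defined on the vectors $f$ vanishing on $C$, with $f-\Gamma_*f\in Y_*$ and $\|\Gamma_*\|_F=O(B^4)$.*

**Proof.** Partition $G$ into $N$ blocks of size at least $n/(50B^2)$. We construct one column in each block $I$. Take weights for the restriction of $Z$ to $I$, with

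$$\ell=300B^3\sqrt n/|I|=O(B^5n^{-1/2}).$$

At least half of the weights equal $1$.

For $l\in I$, let $h_l:=\omega_l((H_0)_{ll},\dots,(H_B)_{ll})$. Let $I_1$ index a basis of maximum volume chosen from these vectors, and let $I_2$ do the same for the remaining vectors. Each set has at most $B+1$ elements. By Cramer's rule, every $h_l$ is a combination of the first basis with coefficients in $[-1,1]$. Likewise,

$$h_l=\sum_{l'\in I_2}\gamma_{l'l}h_{l'},\qquad |\gamma_{l'l}|\le1\qquad(l\notin I_1).$$

Choose three indices $i,i',i''$ of weight $1$ outside $I_1\cup I_2$, and put $\epsilon:=n^{-1/4}$. Prescribe $a_i=1$, $a_{i'}=\epsilon$, $a_{i''}=-\epsilon$, and $a_l=\epsilon$ on $I_2$. On $I_1$, choose values of modulus at most $(B+1)\epsilon$ so that

$$\sum_{l\in I_1\cup I_2}a_lh_l=0. \tag{4.1}$$

At most $7B$ entries have been prescribed, so Lemma 4.1 applies. The vector $\psi:=a+\rho(a)$ satisfies $\|\psi-e_i\|=O(B^{5/2}\epsilon)$, where $e_i$ is the $i$th coordinate vector.

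Let $\phi_i$ be $\omega\circ\psi$, normalised. Put $i$ in $C$, put $I_1\cup I_2$ in $T_P$, and put $i',i''$ in $T_D$. Then (i) holds, and (ii) follows from (4.1) and $\psi_{i'}+\psi_{i''}=0$.

For $l\in I\setminus\{i\}$, set $\Gamma_De_l:=(\omega_l\psi_l/\epsilon)e_{i'}$ and

$$\Gamma_Pe_l:=\begin{cases}e_l,&l\in I_1\cup I_2,\\ (\psi_l/\epsilon)\sum_{l'\in I_2}\gamma_{l'l}e_{l'},&\text{otherwise.}\end{cases}$$

Both maps vanish on coordinates outside $G$. Then $e_l-\Gamma_*e_l\in Y_*$. Each of the $O(B^2)$ blocks contributes $O(B^6)$ to $\|\Gamma_*\|_F^2$, proving (iii). □

### 4.2 The state of the adversary

Set

$$\lambda:=2(r+12)\sqrt n,\qquad K:=\Big\lfloor\frac{n}{10^4\lambda}\Big\rfloor,\qquad \Lambda:=n^{2/5},\qquad \tau:=c_1B^{9/2}, \tag{4.2}$$

where the absolute constant $c_1$ is fixed in Step 3 below. We shall use

$$K\le\sqrt n,\qquad \lambda=O(\sqrt{Bn}),\qquad B^9n^{1/4}=o(\Lambda),\qquad B^4\Lambda=o(\sqrt n). \tag{4.3}$$

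The adversary keeps a set $F$ of free indices and two buffers $S_P,S_D$. A move $f$ on the free indices is reconciled with past answers by a move $Jf$ on the appropriate buffer.

**Inductive Hypothesis.** *After $k$ rounds, the spans $U$ and $V$ of the primal and dual answers are orthogonal. There are disjoint sets $F,S_P,S_D$ and vectors $x,s$ with*

$$|F|\ge n-140B^3k,\qquad |g-(1-\theta)^2n|\le k\lambda. \tag{4.4}$$

*On the primal side there are a subspace $W\subseteq\mathbb R^F$ and a linear map $J:\mathbb R^F\to\mathbb R^{S_P}$ such that:*

*(a) $p\perp V$, $e^\top x=\theta n$, and $f+Jf\perp V$ for all $f\in W$;*

*(b) $\|J\|\le\tau$ and $\tau^2\operatorname{codim}W+\|J\|_F^2\le2k\tau^2$, with codimension taken in $\mathbb R^F$;*

*(c) $x=\theta e+d+z+y$, where $z,y\in\mathbb R^{S_P}$, $z_i\ge\Lambda$ for $i\in S_P$, and*

$$\|d\|_\infty\le\theta,\qquad \|d\|^2\le k\lambda,\qquad \|y\|_\infty\le\Lambda,\qquad \|y\|^2\le k\Lambda^2/4.$$

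*The dual side satisfies (a)–(c) with $s,q,U,S_D$ in place of $x,p,V,S_P$, and with its own $W,J,d,z,y$.*

For $k\le K$, the hypothesis implies (2.2) and $n/2\le g\le n$. Note that $W$ has codimension at most $2k$, although $kB$ queries have been answered.

To preserve the componentwise bounds in (c), we freeze coordinates that approach their limits, as in the discrepancy walk of Lovett and Meka [8].

**Theorem 4.1** *Let $n$ be sufficiently large and $B\le n^{1/64}$. If the inductive hypothesis holds for some $k<K$, then any $B$ queries can be answered so that it holds for $k+1$.*

**Proof.** We describe the primal side. Each definition and estimate also applies to the dual side, and we add subscripts $P,D$ where both are needed.

*Step 1: admissible moves and good indices.* Let

$$W':=\{f\in W:\ q^\top(f+Jf)=0\}.$$

Call $f\in W'$ *admissible* if

$$e^\top(f+Jf)=d^\top f=y^\top Jf=0,\qquad (Jf)_i=0\ \text{ whenever }|y_i|>\Lambda/2.$$

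By (b) and (c), admissibility amounts to at most $3k+4\le4K$ homogeneous linear equations on $\mathbb R^F$.

Restrict these equations to $\{i\in F:|d_i|\le\theta/2\}$, and take weights $\omega$ for them with $\ell=80K/n$. Call $i\in F$ *good* if

$$|d_i|\le\theta/2,\qquad \omega_i=1,\qquad \|Je_i\|^2\le40K\tau^2/n. \tag{4.5}$$

Each condition excludes at most $n/20$ further indices; for the first, use $256K\lambda<n/20$. So the set $G$ of indices that are good on both sides has $|G|\ge n/2$.

*Step 2: the answers.* We require the columns of $\Phi$ to lie in $W_P\cap\ker J_P$ and in $W_D\cap\ker J_D$. We also require them to be orthogonal to $V$, $q$, all $w_j$, and all $H_jU$ and $H_jp$ with $0\le j\le B$. The number of equations is at most

$$4K+140B^3K+2KB+2KB^2\le150B^3\sqrt n.$$

Lemma 4.2 provides such a $\Phi$, and its columns lie in both spaces $W'$. Put

$$S:=C\cup T_P\cup T_D,\qquad F^+:=F\setminus S.$$

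Let the columns of $O_*$ be an orthonormal basis of $W'_*\cap Y_*$, and set

$$P:=(I+J_P)O_P,\qquad Q:=(I+J_D)O_D.$$

Since $F,S_P,S_D$ are disjoint, $Q^\top P=O_D^\top O_P$ has norm at most $1$, and (3.2) holds. Also $P\perp V$ and $Q\perp U$ by (a), while $P^\top q=0$ and $Q^\top p=0$ by the definition of $W'$. We give the answers supplied by Theorem 3.1.

Write $u:=u_P$, $M:=M_PO_P^\top$, and

$$\mathcal N:=\{h+\Phi Mh:\ h\in Y_P\cap\mathbb R^F\}.$$

The columns of $\Phi$ lie in $W'\cap\ker J$, so (3.3) gives

$$f+Jf\perp V^+\qquad\text{for } f\in\mathcal N\cap W', \tag{4.6}$$

$$p+f+Jf\perp V^+\qquad\text{for } f\in(\Phi u+\mathcal N)\cap W'. \tag{4.7}$$

*Step 3: moving the errors to new buffer indices.* These indices will be $T:=T_P\cup C_P$. They are disjoint from their dual counterparts. With $\Gamma:=\Gamma_P$, the operator $RM(I-\Gamma)$ on $\mathbb R^{F\setminus C}$ has norm $O(B^7n^{-1/4})=o(1)$.

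For $f\in\mathbb R^{F\setminus C}$, define

$$\hat f:=\big(I+RM(I-\Gamma)\big)^{-1}f,\qquad h:=(I-\Gamma)\hat f,\qquad \Psi f:=\Delta Mh-\Gamma\hat f.$$

Then $\Psi f\in\mathbb R^T$ and

$$f+\Psi f=h+\Phi Mh\in\mathcal N. \tag{4.8}$$

Moreover $\|\Psi\|_F=O(B^{9/2})$, with a constant that does not depend on $c_1$. We fix $c_1$ so that $\|\Psi\|_F\le\tau/2$.

Let $\chi$ be $3\Lambda$ times the indicator vector of $T_P$, and let $u':=u+M\chi$. By Lemma 4.2(ii), $\chi+\Phi u'\in\Phi u+\mathcal N$. Subtracting (4.8) with $f=Ru'$ shows that

$$a^0:=\chi+\Delta u'-\Psi Ru'\ \in\ (\Phi u+\mathcal N)\cap\mathbb R^T.$$

Both $\|\chi\|_1$ and $\|M\chi\|_1$ are $O(B^3\Lambda)=o(\sqrt n/B)$. Also,

$$\|\Psi Ru'\|_1\le\sqrt{|S|}\,\tau\|R\|\lambda=O(B^9n^{1/4})=o(\Lambda).$$

With Theorem 3.1(i), these estimates yield

$$a^0_i\ge2\Lambda\quad(i\in T),\qquad \|a^0\|_1\le\lambda/2. \tag{4.9}$$

*Step 4: updating $x$.* Apply Lemma 4.1 to $S$ with the weights of Step 1, which equal $1$ on $S$. Absorbing the other weights into $\rho$, we get a linear map $\rho:\mathbb R^S\to\mathbb R^{F^+}$ for which $a+\rho(a)$ is always admissible.

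The operator $\Psi\rho$ on $\mathbb R^T$ has $\ell_1$ operator norm at most $\tau\sqrt{|S|\ell}=O(B^6n^{-1/4})$. Hence the equation

$$a=a^0+\Psi\rho(a)$$

has a solution with $\|a-a^0\|_1=o(\Lambda)$. By (4.9), $a_i\ge\Lambda$ on $T$ and $\|a\|_1\le\lambda$.

Write $\rho$ for $\rho(a)$ and let $f:=a+\rho=a^0+(\rho+\Psi\rho)$. This vector is admissible and lies in $\Phi u+\mathcal N$. Set

$$x^+:=x+f+Jf,\quad d^+:=d+\rho,\quad z^+:=z+a,\quad y^+:=y+Jf,\quad S_P^+:=S_P\cup T.$$

Then $x^+-e\perp V^+$ by (4.7), and $e^\top x^+=\theta n$.

We check (c). Lemma 4.1 and $K\lambda\le n/10^4$ give

$$\|\rho\|_\infty\le\theta/2,\qquad \|\rho\|^2\le\theta\lambda. \tag{4.10}$$

Since $\rho$ vanishes where $|d_i|>\theta/2$, we have $\|d^+\|_\infty\le\theta$. Since $d^\top\rho=-d^\top a$, we have $\|d^+\|^2\le\|d\|^2+3\theta\lambda\le(k+1)\lambda$.

By (4.5) and (4.10),

$$\|Jf\|\le\lambda\tau\sqrt{40K/n}+\tau\sqrt\lambda=O(B^5n^{1/4})\le\Lambda/2.$$

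Admissibility now gives $\|y^+\|_\infty\le\Lambda$ and $\|y^+\|^2\le\|y\|^2+\Lambda^2/4$.

The change in $x$ is orthogonal to $q$, and the change in $s$ is orthogonal to $p$. Their supports overlap only in $F^+$. Hence $|g^+-g|=|\rho_P^\top\rho_D|\le\lambda$, and (4.4) persists.

*Step 5: updating $W$ and $J$.* On $\mathbb R^{F^+}$, define

$$W^+:=\{f:\ f+\Psi f\in W'\},\qquad J^+f:=\Psi f+J(f+\Psi f).$$

Then (a) follows from (4.6) and (4.8), and $\operatorname{codim}W^+\le\operatorname{codim}W+1$.

Let $J_T$ consist of the columns of $J$ indexed by $T$. By (4.5), $\|J_T\|_F=O(B^6n^{-1/4})=o(1)$. Therefore

$$\begin{aligned}
\|J^+\|_F^2&\le\|\Psi\|_F^2+\|J\|_F^2+2\|J\|\,\|\Psi\|_F\|J_T\|_F+\|J_T\|_F^2\|\Psi\|_F^2\\
&\le\|J\|_F^2+\tau^2.
\end{aligned}$$

This proves the second inequality of (b) for $k+1$.

Finally, consider each singular value of $J^+$ that exceeds $\tau$. Replace it by zero, and intersect $W^+$ with the orthogonal complement of its right singular vector. This preserves (a), does not increase $\tau^2\operatorname{codim}W^+ +\|J^+\|_F^2$, and restores $\|J^+\|\le\tau$. □

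## 5 The Main Result

The inductive hypothesis holds for $k=0$ with $x=s=\theta e$, all indices free, empty buffers, and $W=\mathbb R^n$ on both sides. By Theorem 4.1, it holds after the $K$ rounds specified in (4.2). At that point $U$ and $V$ have dimension at most $KB<n/50$, and Proposition 2.1 gives our main result.

**Theorem 5.1** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $n/50\le m\le49n/50$ and $1\le B\le n^{1/64}$. Then every deterministic algorithm of width $B$ is undecided after*

$$\left\lfloor\frac{c\sqrt n}{\log_2(2B)}\right\rfloor$$

*rounds. In particular, on some instance of $(P)$ it cannot reduce the duality gap from $n$, its value at the central pair $x=s=e$, to less than $3n/4$ within that many rounds.*

Short-step methods [7, 9] have width one and achieve any fixed reduction in $O(\sqrt n)$ rounds. The theorem is therefore tight up to the factor $\log 2B$.

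No step size rule or neighbourhood is assumed. Between rounds, the algorithm may optimise exactly over the span of every direction it has received. The bound also applies to estimating the optimal value, even if no feasible point is required.

For $B=\lfloor n^{1/64}\rfloor$, the algorithm fails after solving order $n^{33/64}/\log n$ systems, although $O(\sqrt n)$ consecutive systems would have sufficed. The obstacle is the dependence of each useful system on the previous ones.

## 6 Extensions and Discussion

Suppose now that the queries of each round have a common matrix $H$, which may change between rounds. This corresponds to one factorisation applied to a block of right-hand sides. Here a simpler adversary handles all widths.

**Theorem 6.1** *Let $n$ be sufficiently large, $n/50\le m\le49n/50$, and*

$$1\le K\le10^{-5}\min\{n^{1/2}B^{-1/4},\ n/B\}.$$

*Every deterministic algorithm of width $B$ that uses one scaling per round is undecided after $K$ rounds.*

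**Proof.** Put $\lambda:=n/(10^4K)$, so that $\lambda/B\ge10$. Start with $x=s=\theta e$. After $k$ rounds we maintain (2.2), with $U\perp V$, $\dim U\le k$, $\dim V\le kB$ and $g=(1-\theta)^2n$. Each of $x,s$ will have the form

$$\theta e+d+z,\qquad z\ge0,\quad \|d\|_\infty\le\theta,\quad \|d\|^2\le k\lambda.$$

*Elementary moves.* Suppose $\|d\|^2\le K\lambda$. Let $|I|\ge\lfloor n/2\rfloor$ and $b\in\{1,B\}$, and let at most $5Kb$ homogeneous equations be given. Add the equation $d^\top f=0$, and apply Lemma 4.1 on $\{i\in I:|d_i|\le\theta/2\}$ with $\ell=60Kb/n$. For all but $n/7$ indices $i\in I$, this yields a solution

$$f=(\lambda/b)e_i+\rho\in\mathbb R^I,\qquad \rho_i=0,\quad \|\rho\|_\infty\le\theta/2,\quad \|\rho\|^2\le\theta\lambda/b.$$

As in Step 4 above, adding $\alpha f$ with $0\le\alpha\le1$ preserves $z\ge0$ and $\|d\|_\infty\le\theta$. It raises $\|d\|^2$ by at most $\lambda/b$.

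*One round.* Split the indices into sets $I_+,I_-$ of size at least $\lfloor n/2\rfloor$, with $H_{ii}\ge\kappa$ on $I_+$ and $H_{ii}\le\kappa$ on $I_-$ for some $\kappa>0$. The space

$$Z:=V+HU+\operatorname{span}\{w_1,\dots,w_B,Hp,q,e\}$$

has dimension at most $5KB$.

Make $B$ successive elementary moves of $x$, with $b=B$, at distinct indices of $I_+$, each orthogonal to $Z$. Their sum $f$ has $B$ entries at least $\lambda/B-2\theta$. Thus $f^\top Hf\ge\kappa\lambda^2/(4B)$.

By Lemma 4.1 with $\ell=60KB/n$, all but $n/10$ indices $i\in I_-$ admit a vector $\zeta=e_i+\rho''\in\mathbb R^{I_-}$ with $\zeta\perp Z$, $\rho''_i=0$ and $\|\rho''\|\le1$. Choose such an index that also admits an elementary move $f'\in\mathbb R^{I_-}$ of $s$, with $b=1$, orthogonal to $U,p,e$. Then

$$\zeta^\top H\zeta\le2\kappa,\qquad \zeta^\top f'\ge\lambda-\sqrt\lambda\ge\lambda/2.$$

Let $v$ be the positive multiple of $\zeta$ with $v^\top Hv=f^\top Hf$. It satisfies

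$$v^\top f'\ge\frac{\lambda^2}{6\sqrt B}\ge2g.$$

Define

$$p^+:=p+f,\qquad q^+:=q+\frac{2g}{v^\top f'}f',\qquad u:=p+\tfrac12(f-v),\qquad U^+:=U+\operatorname{span}\{u\}.$$

Then $U^+\perp V$ and $q^+\perp U^+$, and $g$ is unchanged. Answer all the queries as if $L=U^+$, and add their dual answers to $V$ to form $V^+\perp U^+$.

The vector $p^+-u=\frac12(f+v)$ is orthogonal to $Z$. It is also orthogonal to $Hu$, because $f^\top Hf=v^\top Hv$. Since $V^+\subseteq Z+\operatorname{span}\{Hu\}$, we obtain $p^+\perp V^+$. The invariants persist, and Proposition 2.1 applies after $K$ rounds. □

The queries $(I,e_1),\dots,(I,e_n)$ determine $L$ in $\lceil n/B\rceil$ rounds. So with one scaling per round, the worst-case number of rounds needed to halve the gap is $\Theta(n/B)$ for $n^{2/3}\le B\le n$. In particular, a lower bound of order $n^{1/3}$ holds for $B\le n^{2/3}$ and fails when $B/n^{2/3}\to\infty$.

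Several questions remain. We have not optimised the constants or the exponent $1/64$, and we do not know the largest width for which $n^{1/2-o(1)}$ rounds are necessary. Reading all of $L$ shows that its exponent is at most $1/2$. Nor do we know whether an algorithm can gain the factor $\log 2B$. Finally, as in [14], our instances depend on the algorithm, and we give no bound on the number of digits needed to write them down.
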